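# Interquantile Differences without Sparsity: Nearly n² Dependent Predictors with Known Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression quantiles are modeled jointly in order to learn which slopes change with the quantile level, and where. We determine how many predictors this task can tolerate when the slopes are not sparse. We assume a linear model at all quantile levels, non-crossing on a box in which $p_1$ of the $p\ge n$ predictors are bounded. The data are sub-Gaussian, and the predictors have a well-conditioned covariance matrix but are otherwise arbitrarily dependent. When this matrix is known, we estimate the whole vector of interquantile slope differences with integrated squared error of order $1/\log[2+n^2/\{p\log(2p_1)\}]$. This is the minimax rate when $p_1\le p/2$ and $p/n$ exceeds a constant, so that consistent estimation is then possible if and only if $p\log(2p_1)=o(n^2)$. When the covariance is unknown, the critical dimension is $n^{1+o(1)}$. If linearity is assumed at only finitely many levels, consistency is already impossible for $p\gg n^{3/2}$. The estimator minimizes an exponentially tilted least squares criterion by exhaustive search.

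**Key Words:** Deconvolution; Dense regression; Exponential tilting; Minimax rate; Non-crossing; Quantile regression.

## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) allow a predictor to act differently on different parts of the response distribution. What they add to a location-shift model is contained in the differences between slopes at different levels. When these differences vanish, the levels can be pooled (Zou and Yuan, 2008). Jiang, Wang and Bondell (2013) proposed to learn the differences from the data, noting that testing for them becomes unwieldy with many predictors. They combined fused penalties with the non-crossing constraint of Bondell, Reich and Wang (2010), and studied a fixed number of predictors and levels. Jiang, Bondell and Wang (2014) added variable selection.

For more predictors than observations, the coefficient process has been studied by Belloni and Chernozhukov (2011), Zheng, Peng and He (2015), and Jacobson, Ham and Sherwood (2026). These papers assume that few slopes are nonzero. That assumption fails when many predictors have small effects, as for polygenic traits (Wu, Wallin and Ionita-Laza, 2026). The slope vector then cannot be estimated consistently in Euclidean norm, and the unestimated signal blurs every conditional quantile.

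In mean regression, one feature of the errors is known to survive this blurring. With known predictor covariance, the error variance can be estimated when $p=o(n^2)$ (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). With unknown covariance, the last two papers locate the limit at $p=n^{1+o(1)}$. Results on removing the blur from a whole distribution need more structure. El Karoui and Purdom (2018) deconvolve residuals when $p<n$, using a normal approximation to the estimation error. Hausman, Liu, Luo and Palmer (2021) treat quantile regression in fixed dimension with a response error that is independent of the predictors. For dependent predictors, the unestimated signal need be neither normal nor independent of the predictors whose slopes vary.

In this paper we show that all the interquantile differences can be estimated in almost the same range of dimensions as the error variance. We assume a linear quantile model that is non-crossing on a box with $p_1$ bounded directions, sub-Gaussian data, and a well-conditioned predictor covariance. When the covariance is known, the difficulty is governed by

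$$N=\frac{n^2}{p\log(2p_1)}.$$

For $p\ge n$ we attain integrated squared error of order $1/\log(2+N)$. We prove a matching lower bound when $p/n$ exceeds a constant and either $p_1\le p/2$ or $p\le n^{2-\varepsilon}$. Under additional conditions, polynomial rates are attained for very smooth errors and for the overall variation of each slope.

The method rests on two observations. First, non-crossing on a box bounds the $L_1$-norm of the interquantile differences. Szendrei, Bhattacharjee and Schaffer (2024) noted this as an equivalence between estimation constraints; we use it as a property of the true coefficients. Second, the conditional error distribution can be recovered from a criterion that is linear in the unobserved errors. A nearly unbiased estimate of the errors can therefore be inserted even when its variance diverges. This is a conditional, Laplace-transform form of the repeated-measurement identity of Kotlarski (1967) and Schennach (2004), in which an inconsistent fitted value serves as the second measurement.

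The results also show a gain from joint modeling that goes beyond a reduction in variance. With one bounded predictor and known covariance, a model at all levels permits any $p=o(n^2)$. A model at any fixed number of levels does not permit $p\gg n^{3/2}$.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds. The proofs are in the appendix.

## 2 Proposed Method

### 2.1 Model Setup

We observe $n\ge 8$ independent copies $(x_i,y_i)$ of $(X,Y)$. The vector $X$ takes values in a known box

$$\mathcal D=[-1,1]^{p_1}\times\mathbb R^{p-p_1},\qquad 1\le p_1\le p,\quad p\ge n.$$

The conditional quantile function of $Y$ is

$$Q_\tau(x)=\alpha(\tau)+x^T\beta(\tau),\qquad 0<\tau<1, \tag{1}$$

with integrable coefficients, and it is nondecreasing in $\tau$ for every $x\in\mathcal D$. Put

$$\mu=\int_0^1\beta,\qquad \delta(\tau)=\beta(\tau)-\mu,\qquad a(\tau)=\alpha(\tau)-\int_0^1\alpha .$$

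Our target is $\delta$, which determines every difference $\beta(\tau')-\beta(\tau)$.

For $\theta=(a,\delta)$ write $q_\theta(\tau,x)=a(\tau)+x^T\delta(\tau)$, and let $\theta_0$ be the true value. Since (1) holds at all levels, we may write

$$Y=\mu_Y(X)+e,\qquad \mu_Y(x)=EY+(x-EX)^T\mu,\qquad e=q_{\theta_0}(U,X), \tag{2}$$

where $U$ is uniform on $(0,1)$ and independent of $X$. In particular, $\mathrm{Cov}(X,Y)=\Sigma\mu$, where $\Sigma=\mathrm{Cov}(X)$.

Non-crossing on $\mathcal D$ is equivalent to $\delta_j=0$ for $j>p_1$ together with

$$\|\delta(\tau')-\delta(\tau)\|_1\le a(\tau')-a(\tau),\qquad \tau<\tau'. \tag{3}$$

This places no restriction on $\mu$, and it allows all $p_1$ bounded predictors to have varying slopes.

Fix $M\ge1$. Let $\Theta$ be the set of all $\theta$ such that, for every $x\in\mathcal D$, the function $q_\theta(\cdot,x)$ is nondecreasing, integrates to zero, and satisfies $\int_0^1\exp\{q_\theta(\tau,x)^2/M^2\}d\tau\le2$.

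### 2.2 Tilted Joint Quantile Estimator

For complex $z$ and real $s$, define

$$H_\theta(z,x)=\int_0^1\exp\{zq_\theta(\tau,x)\}\,d\tau,\qquad g_\theta(s,x)=\frac{\partial}{\partial s}\log H_\theta(s,x).$$

By (2), the factor $\exp\{s\mu_Y(X)\}$ cancels from the ratio $E\{e\exp(sY)\mid X\}/E\{\exp(sY)\mid X\}$. Hence

$$E\big[\exp(sY)\{e-g_{\theta_0}(s,X)\}\mid X\big]=0. \tag{4}$$

Thus $g_{\theta_0}(s,\cdot)$ is a weighted least squares regression function for $e$, and the weights are positive and observed.

Arrange the first $2\lfloor n/4\rfloor$ observations in pairs $(i,i')$. Let $\hat\gamma$ be the average of $(x_i-x_{i'})(y_i-y_{i'})/2$ over the pairs. When $\Sigma$ is known, set

$$\hat\mu=\Sigma^{-1}\hat\gamma,\qquad L=\log(2+N). \tag{5}$$

Let $\mathcal I$ index the remaining observations. For $i\in\mathcal I$, let $\hat e_i$ be $y_i-x_i^T\hat\mu$ minus the average of these quantities over $\mathcal I$.

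Put $m=\lceil N^{1/20}\rceil$. Consider the elements of $\Theta$ that have at most $m$ nonzero functions $\delta_j$, with the distance $\sup_{x\in\mathcal D}\|q_\theta(\cdot,x)-q_{\theta'}(\cdot,x)\|_{L^2(0,1)}$. Let $\Theta_m$ be a smallest $(1/m)$-net of this set. The estimator is

$$\hat\theta=(\hat a,\hat\delta)=\arg\min_{\theta\in\Theta_m}\sum_{i\in\mathcal I}\int_{-T}^{T}\exp(sy_i)\{\hat e_i-g_\theta(s,x_i)\}^2\,ds,\qquad T^2=c_0L, \tag{6}$$

where $c_0$ is a small constant. The fitted curves do not cross on $\mathcal D$.

The difference $\hat e_i-e_i$ has variance of order $p/n$, so the residuals are individually uninformative. However, the part of (6) that depends on $\theta$ is linear in the residuals, and averaging reduces this variance to order $p/n^2$.

### 2.3 Computation

When $\Sigma$ is unknown, suppose that $n_u\ge n$ further independent copies of $X$ are available. If there are none, set aside half of the sample for this purpose and let $n$ denote the size of the other half. For a small constant $c_1$, put

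$$\ell=\log(2+N),\qquad L=\Big\lceil \frac{c_1\ell}{\log(2+p\ell/n_u)}\Big\rceil. \tag{7}$$

Form $L$ disjoint batches, each of $n'=\lfloor n_u/(2L)\rfloor$ pairs of these vectors. Let $S_l$ be the average of $(x-x')(x-x')^T/2$ over the pairs in batch $l$. Compute

$$\mu_{(0)}=0,\qquad \mu_{(l)}=\mu_{(l-1)}+M^{-2}(\hat\gamma-S_l\mu_{(l-1)}),\qquad \hat\mu=\mu_{(L)}, \tag{8}$$

and use this $\hat\mu$ and $L$ in (6). The recursion estimates a polynomial approximation of $\Sigma^{-1}$ without bias, following an idea of Kong and Valiant (2018).

Both versions of $\hat\mu$ take polynomial time. The minimization in (6) is an exhaustive search, and we do not claim a polynomial-time algorithm for it.

## 3 Asymptotic Properties

Fix $\kappa\in(0,1]$. We use three conditions.

(A1) $\Sigma\succeq\kappa I$, and $E\exp[\{v^T(X-EX)\}^2/M^2]\le2$ for every unit vector $v$.

(A2) Model (1) holds and $\theta_0\in\Theta$.

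(A3) $|EY|\le M$ and $\|\mu\|_2\le M$.

These conditions require no density for $X$ or $Y$ and no independence among the predictors. The bound on $\|\mu\|_2$ only keeps the variance of $Y$ bounded. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\kappa,M)$. The tuning constants $c_0$ and $c_1$ are fixed sufficiently small in terms of $(\kappa,M)$.

For fixed $\theta$ and a new copy $X$, define

$$\mathrm{ISE}(\theta)=\int_0^1E\{q_\theta(\tau,X)-q_{\theta_0}(\tau,X)\}^2d\tau .$$

### 3.1 Known Covariance

**Theorem 1.** *Suppose that (A1)–(A3) hold, $p\ge n$, and $\Sigma$ is known. Let $L=\log(2+N)$.*

*1. The estimator (6) satisfies*
$$\kappa\,E\int_0^1\|\hat\delta(\tau)-\delta(\tau)\|_2^2\,d\tau\le E\,\mathrm{ISE}(\hat\theta)\le C/L .$$

*2. Suppose also that $Eh(X)^2\ge\kappa\max_jh_{jj}^2$ for every quadratic polynomial $h$ in the bounded predictors, where $h_{jj}$ is the coefficient of $x_j^2$. Then*
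$$E\max_j\Big|\int_0^1\hat\delta_j^2-\int_0^1\delta_j^2\Big|\le C\exp(-cL).$$

*3. Suppose that $\Theta$ is replaced, in both (A2) and the estimator, by its subset on which $|H_\theta(it,x)|\le M\exp(-\kappa t^2)$ for all real $t$ and all $x\in\mathcal D$. Then $E\,\mathrm{ISE}(\hat\theta)\le C\exp(-cL)$.*

The bounds in parts 2 and 3 are powers of $N$. Part 2 concerns whether a slope is constant over all levels, which is the question addressed by the fused sup-norm penalty. Part 3 covers normal location-scale models with scale bounded away from zero. When the errors are independent of $X$, part 1 also estimates their whole distribution in Wasserstein distance.

For constancy on an interval $I\subset(0,1)$, define $V_j(I)=\min_b\{\int_I(\delta_j-b)^2\}^{1/2}$, and define $\hat V_j(I)$ in the same way from $\hat\delta$. Declare slope $j$ constant on $I$ when $\hat V_j(I)\le L^{-1/4}$.

**Corollary 1.** *Under the conditions of Theorem 1, part 1, the following holds with probability at least $1-CL^{-1/2}$, simultaneously for all $j$ and $I$. Every slope that is constant on $I$ is declared constant on $I$, and no slope with $V_j(I)>2L^{-1/4}$ is.*

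We next show that part 1 is optimal. Let

$$\mathcal R=\inf_{\tilde\delta}\ \sup\ E\int_0^1\|\tilde\delta(\tau)-\delta(\tau)\|_2^2\,d\tau ,$$

where the infimum is over all estimators, and the supremum is over all distributions that satisfy (A1)–(A3) with $\Sigma=I$.

**Theorem 2.** *There are absolute constants $C_0,M_0,n_0$ such that the following holds for $M\ge M_0$, $n\ge n_0$ and $p\ge C_0n$.*

*1. For every $p_1$, we have $\mathcal R\ge c/\log n$.*

*2. If $p_1\le p/2$, then*
$$\frac{c}{\log(2+N)}\le\mathcal R\le\frac{C}{\log(2+N)} .$$
*In particular, $\mathcal R\to0$ if and only if $p\log(2p_1)=o(n^2)$.*

For fixed $\varepsilon>0$, part 1 matches Theorem 1 whenever $p\le n^{2-\varepsilon}$, including when all predictors are bounded. For $p_1>p/2$ we do not determine the exact threshold. The lower bound in part 2 uses predictors that are uncorrelated but dependent, so it concerns the whole class of designs in (A1).

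### 3.2 Unknown Covariance

**Theorem 3.** *Suppose that $p\ge n$, that $\Sigma$ is unknown, and that $n_u\ge n$ additional copies of $X$ are observed.*

*1. Under (A1)–(A3), Theorem 1 and Corollary 1 hold for the estimator based on (8), with $L$ given by (7). In particular,*
$$E\,\mathrm{ISE}(\hat\theta)\le C\,\frac{\log(2+p\ell/n_u)}{\ell},\qquad \ell=\log(2+N).$$

*2. For every $\varepsilon>0$ there are $\kappa$ and $M$ with the following property. If $n\to\infty$, $p\ge n_u^{1+\varepsilon}$ and $p_1\le p/2$, then no estimator of $\delta$ is consistent in integrated squared error uniformly under (A1)–(A3).*

Thus $p\ell$ unlabeled observations suffice for the bound of Theorem 1. With no unlabeled data and no knowledge of $\Sigma$, the estimator is consistent whenever $\log p/\log n\to1$. This includes every fixed ratio $p/n\ge1$.

### 3.3 Finitely Many Quantile Levels

Our construction uses linearity at all levels, through (2). The next result shows that this cannot be avoided.

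**Theorem 4.** *Fix $K\ge2$ and $0<\tau_1<\cdots<\tau_K<1$. Let $p_1=1$ and $p/n^{3/2}\to\infty$. There are a constant $\eta>0$ and classes $\mathcal P_n$ of distributions with these properties:*

- *$\Sigma=I$, and $X$ and $Y$ are uniformly sub-Gaussian;*
- *the conditional densities of $Y$ are smooth and positive, and belong to a fixed finite set;*
- *model (1) holds at $\tau_1,\ldots,\tau_K$, without crossing on $\mathcal D$.*

*For these classes, every estimator $\tilde d$ of $d=\beta_1(\tau_2)-\beta_1(\tau_1)$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}P(|\tilde d-d|\ge\eta/4)\ge1/2 .$$

For comparison, suppose that $p_1=1$, that (A1)–(A3) hold with known $\Sigma$, and that $a$ has a bounded Lipschitz constant near $\tau_1$ and $\tau_2$. The fitted curves at $x_1=\pm1$ are monotone, so their convergence in $L^2$ implies convergence at these two levels. Theorem 1 then estimates the same $d$ consistently for all $n\le p=o(n^2)$.

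## Appendix

### A.1 Preliminary Lemmas

The losses in Theorem 1 are bounded on $\Theta$. In proving upper bounds we may therefore assume that $L$, and hence $N$, exceeds a large constant, and that $T\ge1$. For small $c_1$, both choices of $L$ satisfy $L\le\ell\le2\log N$. Put

$$\mathcal E=CN^{1/4}\log(2p_1).$$

Since $p\ge n$, we have $\mathcal E\le CnN^{-3/4}$.

**Lemma 1.** *We have $\log(2|\Theta_m|)\le\mathcal E$, and some $\theta^\circ\in\Theta_m$ satisfies $\mathrm{ISE}(\theta^\circ)\le C/m$. The same holds for the subclass in part 3 of Theorem 1.*

*Proof.* Monotone functions bounded by $R$ have $L^2$ metric entropy at most $CR/\eta$ at radius $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Truncation at $C/\eta$ changes any $q_\theta(\cdot,x)$ by at most $\eta$ in $L^2$. These functions therefore have entropy at most $C\eta^{-2}$.

For a given support of $\delta$, apply this bound with $\eta=c/m^2$ to $a$ and to the at most $m$ functions $a+\delta_j$. It suffices to consider $p_1^m$ supports. This gives $\log(2|\Theta_m|)\le Cm^5\log(2p_1)$, which is the first claim.

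For the second claim, (3) implies that $\delta=G\circ a$ for a map $G:\mathbb R\to\mathbb R^p$ that is 1-Lipschitz into the $L_1$-norm. Here $G$ is extended linearly across gaps in the range of $a$ and is constant beyond its ends. Thus $\sum_j|G_j'|\le1$ almost everywhere.

Let $F_a$ be the distribution function of $a(U)$. Since $E\delta_j(U)=0$,

$$\delta_j(U)=\int G_j'(y)\big[1\{a(U)>y\}-P\{a(U)>y\}\big]dy .$$

By Minkowski's inequality and the sub-Gaussian tails of $a(U)$,

$$\sum_j\|\delta_j\|_{L^2}\le\int\big[F_a(y)\{1-F_a(y)\}\big]^{1/2}dy\le C .$$

Let $J$ index the $m$ largest of these norms. Then $\sum_{j\notin J}\|\delta_j\|_{L^2}^2\le C/m$.

Define $q_{\theta^*}(\tau,x)$ by replacing $x_j$ with $EX_j$ in $q_{\theta_0}(\tau,x)$ for all $j\notin J$. This replacement maps $\mathcal D$ into itself, so it preserves both $\Theta$ and the subclass. Since $\Sigma\preceq M^2I$, we have $\mathrm{ISE}(\theta^*)\le C/m$. Take $\theta^\circ$ to be a net point within $1/m$ of $\theta^*$. ∎

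**Lemma 2.** *Let $\Delta=\mu-\hat\mu$, with $(\hat\mu,L)$ given by (5) or by (7)–(8). Let $\mathcal V$ be a deterministic subset of the unit ball with $\log(2|\mathcal V|)\le\mathcal E$. Then*

$$E\|\Delta\|_2\le CN^{1/8}(p/n)^{1/2},\qquad E\max_{v\in\mathcal V}|v^T\Delta|\le C\exp(-cL).$$

*Proof.* We use a standard consequence of Bernstein's inequality. Consider $|\mathcal V|$ averages, each of $k\ge c\mathcal E$ independent centered variables with sub-exponential norm at most $b$. Their largest absolute value has expectation at most $Cb(\mathcal E/k)^{1/2}$.

Products of sub-Gaussian variables are sub-exponential. Hence $E\|\hat\gamma-\Sigma\mu\|_2^2\le Cp/n$, and the maximal inequality applies to linear forms in $\hat\gamma-\Sigma\mu$. This proves the lemma for (5), because $(\mathcal E/n)^{1/2}\le CN^{-3/8}$.

Now consider (8). For fixed $v$, condition (A1) gives $E\|S_lv\|_2^2\le C(1+p/n')\|v\|_2^2$. Since $S_l$ is independent of $\mu_{(l-1)}$, induction yields

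$$E\|\mu_{(l)}\|_2^2\le A^l\,p/n,\qquad A=C(1+p/n')\le(2+p\ell/n_u)^{C}.$$

For small $c_1$, (7) gives $A^L\le N^{1/4}$. This proves the first bound.

Put $B=I-M^{-2}\Sigma$, so that $\|B\|_{\rm op}\le1-\kappa/M^2$. Iterating (8) gives

$$\Delta=B^L\mu+M^{-2}\sum_{l=1}^LB^{L-l}\{(\Sigma\mu-\hat\gamma)+(S_l-\Sigma)\mu_{(l-1)}\}.$$

We have $n'\ge cn/L\ge c\mathcal E$. Apply the maximal inequality to each term, conditioning on $\mu_{(l-1)}$ for the term that contains $S_l$. We obtain

$$E\max_{v\in\mathcal V}|v^T\Delta|\le M\exp(-cL)+CL\,N^{1/8}\Big(\frac pn\Big)^{1/2}\Big(\frac{L\mathcal E}{n}\Big)^{1/2}\le M\exp(-cL)+CL^{3/2}N^{-1/4}.$$

This is at most $C\exp(-cL)$ because $L\le2\log N$. ∎

The next lemma passes from characteristic functions to quantile functions. Its first step is a form of the comparison between Wasserstein and Zolotarev distances in Rio (2009).

**Lemma 3.** *Let $P_1,P_2$ be distributions with fourth moments at most $C$. Let $q_1,q_2$ be their quantile functions and $\hat P_1,\hat P_2$ their characteristic functions. For every $R\ge1$,*

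$$\int_0^1(q_1-q_2)^2\le CR^{-2}+CR^{5/2}\Big(\int_{-R}^R|\hat P_1-\hat P_2|^2\Big)^{1/2}.$$

*Proof.* At each midpoint $\{q_1(\tau)+q_2(\tau)\}/2$, prescribe the value $q_2(\tau)-q_1(\tau)$. Both functions are nondecreasing, so this defines a 2-Lipschitz function on the set of midpoints. Extend it to a 2-Lipschitz function $\psi'$ on $\mathbb R$, and let $\psi$ be its primitive with $\psi(0)=0$. The medians are bounded, so $|\psi'(0)|\le C$.

Expansion about the midpoint gives $\psi(q_2)-\psi(q_1)\ge(q_2-q_1)^2/2$. Therefore

$$\int_0^1(q_1-q_2)^2\le2\int\psi\,d(P_2-P_1).$$

Multiply $\psi(y)$ by a fixed smooth function of $y/R$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Call the product $\psi_R$. By the fourth-moment bound, the integral changes by at most $CR^{-2}$. Moreover, $\psi_R'$ is $C$-Lipschitz and $\|\psi_R\|_{L^2(\mathbb R)}\le CR^{5/2}$.

Take an even Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Convolve $\psi_R$ with this kernel at bandwidth $1/R$. The result differs from $\psi_R$ by at most $CR^{-2}$ uniformly. By Parseval's identity and the Cauchy–Schwarz inequality, its integral against $P_2-P_1$ is bounded by the last term in the lemma. ∎

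### A.2 Proofs of Theorem 1, Corollary 1 and Part 1 of Theorem 3

In Steps 1 and 2, the constants do not depend on $c_0$.

For $\theta\in\Theta$ and $x\in\mathcal D$, we have $|H_\theta(z,x)|\le\exp(CT^2)$ when $|z|\le2T$. Jensen's inequality gives $H_\theta(s,x)\ge1$ for real $s$. Convexity of $\log H_\theta$ then gives $|g_\theta(s,x)|\le CT$ for $|s|\le T$. Applying the mean value theorem and the Cauchy–Schwarz inequality to $H_\theta$ and $\partial_sH_\theta$, we also obtain

$$|g_\theta(s,x)-g_{\theta'}(s,x)|\le\exp(CT^2)\,\|q_\theta(\cdot,x)-q_{\theta'}(\cdot,x)\|_{L^2},\qquad|s|\le T. \tag{9}$$

*Step 1: the excess risk.* Define

$$\mathcal S(\theta)=E\int_{-T}^T\exp(sY)\{g_\theta(s,X)^2-2e\,g_\theta(s,X)\}\,ds .$$

By (4),

$$\mathcal S(\theta)-\mathcal S(\theta_0)=E\int_{-T}^T\exp(sY)\{g_\theta(s,X)-g_{\theta_0}(s,X)\}^2ds. \tag{10}$$

The estimator minimizes the sample version $\mathcal S_n$ of $\mathcal S$, computed over $\mathcal I$ with $\hat e_i$ in place of $e_i$. Write $\tilde X=X-EX$. Then

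$$\hat e_i=e_i+\tilde x_i^T\Delta-\bar r,$$

where $\bar r$ is the average of $e_i+\tilde x_i^T\Delta$ over $\mathcal I$. The vector $\Delta$ is independent of the observations in $\mathcal I$. We split $\mathcal S_n-\mathcal S$ into three terms.

The first term is the empirical average, centered conditionally on $\Delta$, of

$$\int_{-T}^T\exp(sY)\{g_\theta^2-2(e+\tilde X^T\Delta)g_\theta\}\,ds .$$

These functions have the common envelope $CT^3\exp(T|Y|)(1+|e|+|\tilde X^T\Delta|)$. Its conditional $L^2$-norm is at most $\exp(CT^2)(1+\|\Delta\|_2)$. By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected maximum of the first term over $\Theta_m$ is at most

$$\exp(CT^2)\,E(1+\|\Delta\|_2)\,(\mathcal E/n)^{1/2}\le\exp(CT^2)N^{-1/4}.$$

The second term is $-2\Delta^Tv_\theta$, where $v_\theta=E\int_{-T}^T\tilde X\exp(sY)g_\theta(s,X)\,ds$. These vectors are deterministic, and $\|v_\theta\|_2\le\exp(CT^2)$ by (A1) and the Cauchy–Schwarz inequality. Lemma 2 bounds the expected maximum by $\exp(CT^2-cL)$.

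The third term is $2\bar r$ times the empirical average of $\int_{-T}^T\exp(sY)g_\theta\,ds$. We have $E(\bar r^2\mid\Delta)\le C(1+\|\Delta\|_2^2)/n$. By the Cauchy–Schwarz inequality, this term obeys the same bound as the first.

Next, the $L^2$-norm in (9) is bounded by a constant. Hence (9), (10), the Cauchy–Schwarz inequality and Lemma 1 give

$$\mathcal S(\theta^\circ)-\mathcal S(\theta_0)\le\exp(CT^2)m^{-1/2}.$$

Since $\mathcal S_n(\hat\theta)\le\mathcal S_n(\theta^\circ)$ and $L\le2\log N$, we conclude that

$$E\{\mathcal S(\hat\theta)-\mathcal S(\theta_0)\}\le\exp(CT^2-cL). \tag{11}$$

*Step 2: from real to complex arguments.* From now on, expectations are over both the data and a new copy $X$. Put

$$D(x)=\int_{-T}^T|g_{\hat\theta}(s,x)-g_{\theta_0}(s,x)|\,ds .$$

We have $E\{\exp(sY)\mid X\}\ge\exp\{s\mu_Y(X)\}$ and $E\int_{-T}^T\exp\{-s\mu_Y(X)\}ds\le\exp(CT^2)$. Thus (10), (11) and the Cauchy–Schwarz inequality give $ED(X)\le\exp(CT^2-cL)$. This is where positivity of the weights is used: no dependence between $\mu_Y(X)$ and the other functions of $X$ can cause cancellation.

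Since $\log H_\theta(0,x)=0$,

$$\sup_{-T\le s\le T}|H_{\hat\theta}(s,x)-H_{\theta_0}(s,x)|\le\exp(CT^2)D(x).$$

The difference is an entire function, bounded by $\exp(CT^2)$ on $|z|\le2T$. Apply the two-constants theorem (Ransford, 1995) in this disc slit along $[-T,T]$. By scaling and compactness, the harmonic measure of the slit is at least an absolute constant $\lambda\in(0,1)$ on $|z|\le T$. Therefore

$$\epsilon(x):=\sup_{|z|\le T}|H_{\hat\theta}(z,x)-H_{\theta_0}(z,x)|\le\exp(CT^2)D(x)^\lambda .$$

By Jensen's inequality,

$$E\epsilon(X)\le\exp(CT^2-cL). \tag{12}$$

*Step 3: conclusion.* The function $t\mapsto H_\theta(it,x)$ is the characteristic function of $q_\theta(U,x)$. Lemma 3 with $R=T$ gives

$$E\,\mathrm{ISE}(\hat\theta)\le CT^{-2}+CT^3E\epsilon(X).$$

By (12), this is at most $C/L$ when $c_0$ is small. Also,

$$\mathrm{ISE}(\hat\theta)\ge\int_0^1(\hat\delta-\delta)^T\Sigma(\hat\delta-\delta)\ge\kappa\int_0^1\|\hat\delta-\delta\|_2^2 .$$

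This proves part 1.

For part 2, put $h(x)=\int_0^1\{q_{\hat\theta}(\tau,x)^2-q_{\theta_0}(\tau,x)^2\}d\tau$. This is a quadratic polynomial in the bounded predictors, with $h_{jj}=\int\hat\delta_j^2-\int\delta_j^2$. It equals the second derivative of $H_{\hat\theta}-H_{\theta_0}$ at $z=0$. Cauchy's estimate gives $|h(x)|\le2\epsilon(x)$, and also $|h(x)|\le C$. Hence $Eh(X)^2\le CE\epsilon(X)$, and part 2 follows from (12).

For part 3, the $L^2(\mathbb R)$ distance between the two characteristic functions is at most $(2T)^{1/2}\epsilon(x)+C\exp(-\kappa T^2)$. Lemma 3 with $R=\exp(\kappa T^2/5)$ gives

$$E\,\mathrm{ISE}(\hat\theta)\le C\exp(-2\kappa T^2/5)+\exp(CT^2-cL),$$

which is at most $C\exp(-cL)$ for small $c_0$.

Finally, $|\hat V_j(I)-V_j(I)|\le(\int_0^1\|\hat\delta-\delta\|_2^2)^{1/2}$ for all $j$ and $I$. Corollary 1 follows from Markov's inequality. The argument used $\hat\mu$ only through Lemma 2 and its independence of the observations in $\mathcal I$, so it also proves part 1 of Theorem 3. ∎

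### A.3 A Lemma on Hidden Directions

The lower bounds use predictors that are normal except in one unknown direction, a device used by Diakonikolas, Kane and Stewart (2017). When $p\ll n^2$, the presence of such a direction can be detected through its correlation with the response. A direct comparison with pure noise is therefore impossible. The next lemma isolates the part of the data that is informative.

Let $Z_r$ be a symmetric $r\times r$ matrix with independent entries that are $N(0,1)$ above the diagonal and $N(0,2)$ on it. For $w\in\mathbb R^r$, let $\mathcal N_w$ be the distribution of

$$ww^T+(p_2-1)I+(p_2-1)^{1/2}Z_r .$$

The Kullback–Leibler divergence between two such distributions is

$$\mathrm{KL}(\mathcal N_w,\mathcal N_{w'})=\frac{\|ww^T-w'w'^T\|_F^2}{4(p_2-1)}. \tag{13}$$

We use the following theorem of Jiang and Li (2015) and Bubeck, Ding, Eldan and Rácz (2016). If $r^3/p_2\to0$, the $r\times r$ Wishart distribution with identity scale and $p_2-1$ degrees of freedom is within $o(1)$ of $\mathcal N_0$ in total variation.

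**Lemma 4.** *Let $p_2/n^{3/2}\to\infty$, and let $\mathcal H\subset\mathbb R^n$ be a subspace of dimension $r\le2n^{1/10}$, identified isometrically with $\mathbb R^r$. Let $W\in\mathbb R^n$ have independent coordinates and mean $w\in\mathcal H$. Suppose that $\|w\|_2^2\le Cn$ and that each $W_i-w_i$ has sub-Gaussian norm at most $C$. Put*

$$V=W\nu^T+G(I-\nu\nu^T),$$

*where $\nu$ is uniform on the unit sphere of $\mathbb R^{p_2}$, $G$ is an $n\times p_2$ standard normal matrix, and $W,\nu,G$ are independent.*

*Then a Markov kernel depending only on $(\mathcal H,n,p_2)$ maps $\mathcal N_w$ to a distribution within $o(1)$ of that of $V$ in total variation, uniformly under these conditions.*

*Proof.* Rotate the rows so that $\mathcal H$ consists of the first $r$ coordinates. Split $W$ and $V$ accordingly into $(W_{(1)},W_{(2)})$ and $(V_{(1)},V_{(2)})$. Then $EW_{(2)}=0$.

*The first block.* Given $W$, the distribution of $V_{(1)}$ is invariant under right rotations. It is therefore obtained by a fixed kernel from its Gram matrix, which is $W_{(1)}W_{(1)}^T$ plus an independent Wishart matrix with $p_2-1$ degrees of freedom. Let $\Pi_w$ be the distribution of $V_{(1)}$ when $W_{(1)}$ is replaced by $w$. We have

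$$E\|W_{(1)}W_{(1)}^T-ww^T\|_F\le C(nr)^{1/2}=o(p_2^{1/2}).$$

The Wishart approximation, (13) and Pinsker's inequality give two conclusions:

- the joint distribution of $(W,V_{(1)})$ is within $o(1)$ of the product of the distribution of $W$ and $\Pi_w$;
- $\Pi_w$ is within $o(1)$ of a fixed kernel applied to $\mathcal N_w$.

It remains to show that $V_{(2)}$ may be replaced by an independent standard normal matrix.

*The second block.* We have $V_{(1)}\nu=W_{(1)}$. By rotation invariance, conditionally on $(W,V_{(1)})$,

$$\nu=\nu_0+(1-\|\nu_0\|_2^2)^{1/2}\zeta,\qquad \nu_0=V_{(1)}^T(V_{(1)}V_{(1)}^T)^{-1}W_{(1)},$$

where $\zeta$ is uniform on the unit sphere of the null space of $V_{(1)}$. This describes how $V_{(2)}$ is generated from $(W,V_{(1)})$.

At a cost of $o(1)$ in total variation, take $W$ and $V_{(1)}$ to be independent and conditioned on the events

$$\|W\|_2^2\le Cn,\qquad V_{(1)}V_{(1)}^T\succeq(p_2/2)I .$$

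Both events have probability $1-o(1)$, and on them $\|\nu_0\|_2^2\le Cn/p_2$. Fix $V_{(1)}$.

For $0<t<1$, consider $tV_{(2)}+(1-t^2)^{1/2}G'$, where $G'$ is an independent standard normal matrix. By Mehler's formula, the second moment of its density relative to the standard normal distribution is

$$E\left[(1-\rho^2)^{-(n-r)/2}\exp\left\{\frac{2\rho S-\rho^2(\|W_{(2)}\|_2^2+\|W_{(2)}'\|_2^2)}{2(1-\rho^2)}\right\}\right]. \tag{14}$$

Here $(W',\zeta',\nu')$ is an independent copy of $(W,\zeta,\nu)$, $\rho=t^2\nu^T\nu'$, and $S=W_{(2)}^TW_{(2)}'$.

Put $\rho_0=\zeta^T\zeta'$. This variable is independent of $(W,W')$, and its density is at most $Cp_2^{1/2}(1-\rho_0^2)^{(p_2-r-3)/2}$. For large $n$, the representation of $\nu$ gives

$$|\rho|\le Cn/p_2+|\rho_0|,\qquad 1-|\rho|\ge(1-|\rho_0|)/2 .$$

The second inequality uses $\|\nu_0\|_2\|\nu_0'\|_2+\{(1-\|\nu_0\|_2^2)(1-\|\nu_0'\|_2^2)\}^{1/2}\le1$.

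The exponent in (14) never exceeds $(\|W\|_2^2+\|W'\|_2^2)/4$. So the integrand is at most $\exp(Cn)(1-\rho_0^2)^{-n/2}$. The event $|\rho_0|>1/4$ therefore contributes at most $\exp(Cn-cp_2)=o(1)$.

On $|\rho_0|\le1/4$ we have $|\rho|\le1/2$, and the integrand is at most $\exp(n\rho^2+2|\rho S|)$. Since $p_2/n^{3/2}\to\infty$, we can choose $b_n$ with

$$n=o(b_n),\qquad b_n=o\{\min(p_2,\,p_2^2/n^2)\}.$$

Then

$$n\rho^2+2|\rho S|\le2b_n\rho^2+S^2/b_n\le o(1)+4b_n\rho_0^2+S^2/b_n .$$

The variable $\rho_0$ has sub-Gaussian norm at most $Cp_2^{-1/2}$, so $E\exp(4b_n\rho_0^2)\to1$. Given $W'$, and before $W$ is conditioned, $S$ is centered with sub-Gaussian norm at most $Cn^{1/2}$. The conditioning multiplies expectations of nonnegative variables by at most $1+o(1)$. Hence $E\exp(S^2/b_n)\to1$.

Thus (14) is at most $1+o(1)$, uniformly in $t$ and $V_{(1)}$. The total variation distance to the standard normal distribution is therefore $o(1)$. Letting $t\to1$ completes the proof, because total variation is lower semicontinuous under weak convergence. ∎

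### A.4 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bounds, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Z\sim N(0,1)$. For $\omega\ge3$, put

$$f=\phi\,(1+\chi),\qquad \chi(u)=\tfrac14\{\sin(\omega u)-b_\omega\sin u\},\qquad b_\omega=\omega\exp\{-(\omega^2-1)/2\}.$$

The function $\chi$ is odd, $|\chi|\le1/2$, and $EZ\chi(Z)=0$. Hence $f$ is a sub-Gaussian density with mean zero and variance one. Let $F$ be its distribution function. Since $\sin(\omega u)/\omega$ is 1-Lipschitz and $b_\omega<0.06$,

$$\|F^{-1}-\Phi^{-1}\|_{L^2}\ge\omega^{-1}E\{\sin(\omega Z)\chi(Z)\}\ge c/\omega .$$

For $j\le p_1$ and $\iota\in\{-1,1\}$, define $\theta_{j,\iota}$ by

$$q_{\theta_{j,\iota}}(\tau,x)=\frac{1+\iota x_j}{2}\,\Phi^{-1}(\tau)+\frac{1-\iota x_j}{2}\,F^{-1}(\tau).$$

These parameters belong to $\Theta$ when $M\ge M_0$. The functions $\delta,\delta'$ of any two distinct ones satisfy

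$$\int_0^1\|\delta-\delta'\|_2^2\ge c/\omega^2 . \tag{15}$$

It thus suffices to show that, for a suitable $\omega$ and a suitable prior on the other parameters, every rule for identifying $(j,\iota)$ errs with probability bounded away from zero.

*Part 1.* Let $X$ have independent coordinates, each uniform on $\{-1,1\}$. Take $Y=X^T\mu+e$, and compare $\theta_{1,1}$ with $\theta_{1,-1}$. Give $\mu$ the prior $N(0,I/p)$, under which (A3) holds with probability $1-o(1)$.

Given the design matrix $\mathbf X$, the vector $\mathbf X\mu$ is $N(0,\mathbf X\mathbf X^T/p)$. For $p\ge C_0n$, we have $\mathbf X\mathbf X^T/p\succeq I/2$ with probability $1-o(1)$ (Vershynin, 2012, Theorem 5.39). On this event, the responses can be generated from the variables $e_i+Z_i/\sqrt2$, with independent standard normal $Z_i$, by adding noise that does not depend on the hypothesis.

The density of $e+Z/\sqrt2$ for $e\sim f$, divided by its density for $e\sim\phi$, equals

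$$1+E\chi(2y/3+Z/\sqrt3)=1+O\{\exp(-\omega^2/6)\},$$

uniformly in $y$. Take $\omega^2=12\log n$. The two distributions of the data are then within $o(1)$ in total variation, and (15) proves part 1.

*Part 2.* If $p\le n^{7/4}$, then $\log(2+N)\ge c\log n$ and part 1 suffices. Suppose that $p>n^{7/4}$. Put $p_2=p-p_1\ge p/2$ and $k=\min(p_1,\lfloor n^{1/10}\rfloor)$. We use the $2k$ hypotheses $(j,\iota)$ with $j\le k$.

Let $B$ be uniform on $\{-1,1\}^{p_1}$. Given $B$, let the scalars $W$ and $e$ be independent, with

$$(W,e)\sim f\otimes\phi\ \text{ if }\iota B_j=1,\qquad (W,e)\sim\phi\otimes f\ \text{ if }\iota B_j=-1 .$$

For a unit vector $\nu\in\mathbb R^{p_2}$ and an independent standard normal vector $G$, put

$$V=W\nu+(I-\nu\nu^T)G,\qquad X=(B,V),\qquad Y=W+e=\nu^TV+e .$$

Then $EX=0$ and $\Sigma=I$. The distribution of $X$ has density at most $3/2$ relative to that of independent signs and standard normals. Thus (A1)–(A3) hold with $\theta_0=\theta_{j,\iota}$. Give $\nu$ the uniform prior on the sphere.

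The two cases only exchange the distributions of signal and error. Consequently $Y$ is independent of $B$, and the distribution of $(B,Y)$ is the same under all hypotheses.

When $\iota B_j=1$, the conditional density of $W$ given $Y=y$ is the $N(y/2,1/2)$ density multiplied by $1+\chi$ and normalized. When $\iota B_j=-1$, the same is true of $y-W$. Gaussian integration by parts gives

$$E(W\mid B,Y)=Y/2+\iota B_j\,\xi(Y),\qquad \xi(y)=\frac{E\chi'(y/2+Z/\sqrt2)}{2\{1+E\chi(y/2+Z/\sqrt2)\}}.$$

It follows that

$$\sup_y|\xi(y)|\le C\{\omega\exp(-\omega^2/4)+b_\omega\}\le C\exp(-\omega^2/8).$$

The conditional density of $W-Y/2$ is at most three times the $N(0,1/2)$ density. So $W$ is uniformly sub-Gaussian about its conditional mean.

Now condition on all $n$ observations of $(B,Y)$. Assume that $\sum_iy_i^2\le4n$, which has probability $1-o(1)$. Under hypothesis $(j,\iota)$, the variables $W_1,\ldots,W_n$ are independent, with mean vector

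$$w_{j,\iota}=\{y_i/2+\iota B_{ij}\xi(y_i)\}_{i\le n}.$$

All these vectors lie in one subspace of dimension $k+1$, which does not depend on the hypothesis. By Lemma 4, it suffices, up to $o(1)$ in error probability, to bound the error of any rule for distinguishing the distributions $\mathcal N_{w_{j,\iota}}$.

The mean vectors have norm at most $Cn^{1/2}$ and pairwise distances at most $Cn^{1/2}\exp(-\omega^2/8)$. By (13), all pairwise divergences are at most

$$C(n^2/p)\exp(-\omega^2/4)\le C(1+N)\exp(-\omega^2/4)\log(2k).$$

For the last inequality, note that $\log(2p_1)\le C\log(2k)$ if $p_1\le n^2$, while $n^2/p\le1$ otherwise.

Choose $\omega^2=C'\log(2+N)$, with $C'$ so large that $\omega\ge3$ and the divergences are at most $\log(2k)/100$. The average error probability is then at least $0.4$. This follows from Pinsker's inequality when $k=1$ and from Fano's inequality when $k\ge2$. Together with (15), it proves part 2. ∎

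### A.5 Proof of Part 2 of Theorem 3

We use the following result of Verzelen and Gassiat (2018, Section 4). For each $\varsigma>0$ there is an $M_\varsigma$ with this property. Consider the linear model with normal errors and a centered normal design, whose unknown covariance has eigenvalues in $[1/M_\varsigma,M_\varsigma]$. If the sample size $n_*\to\infty$ and the dimension $p_*$ satisfy $n_*^{1+\varsigma}/p_*\to0$, then the minimax squared error for the proportion of explained variance is bounded away from zero.

Take $\varsigma=\varepsilon/2$, $n_*=3n_u$ and $p_*=p-p_1$. Use $n_u$ of the observations to rescale the response, so that its variance tends to one in probability, uniformly over the model. Let $\sigma^2$ be the error variance after rescaling.

From the other observations, take $n$ with responses and $n_u$ without. Append $p_1$ independent random signs $B$ to each predictor vector. Add an independent $N(0,1)$ variable to the response whenever $B_1=1$.

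With probability tending to one, the resulting model satisfies (A1)–(A3) with constants depending only on $\varepsilon$. In this model,

$$\delta_1(\tau)=\tfrac12\{(1+\sigma^2)^{1/2}-\sigma\}\,\Phi^{-1}(\tau).$$

The expression in braces is strictly decreasing in $\sigma$, with a Lipschitz inverse for $\sigma\in[0,2]$. A uniformly consistent estimator of $\delta$ would therefore give one of $\sigma^2$, and hence of the proportion of explained variance. This contradicts the quoted result. ∎

### A.6 Proof of Theorem 4

Let $W$ take the values $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$, and let $B$ be an independent random sign. Define $V$ and $X=(B,V)$ as in Section A.4, with $p_2=p-1$. Then $\Sigma=I$, the vector $X$ is sub-Gaussian, and $W=\nu^TV$.

Put $z_k=\Phi^{-1}(\tau_k)$. Choose $\sigma>0$ so that the $3K$ points $w+\sigma z_k$ are distinct, where $w$ ranges over the three values of $W$.

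In the first model, $Y=W+\sigma Z$ with $Z$ independent of $X$. The second model agrees with the first when $B=-1$. When $B=1$, it has

$$P(Y\le y\mid X)=\Phi\{(y-W)/\sigma\}+(W^2-1)u(y).$$

Here $u$ is a linear combination of three fixed smooth bump functions, chosen so that:

- $u=\{\tau_1-\Phi(z_1+\eta/\sigma)\}/(w^2-1)$ on a fixed neighborhood of each point $w+\sigma z_1$;
- $u=0$ near each point $w+\sigma z_k$ with $k\ge2$.

Both $u$ and $u'$ are $O(\eta)$ and have fixed compact support. For a small fixed $\eta>0$, the conditional densities are therefore smooth and positive.

In the second model, the $\tau_1$ quantile is $W+\sigma z_1+\eta(1+B)/2$, and the quantiles at $\tau_2,\ldots,\tau_K$ are unchanged. For small $\eta$, both models are linear and non-crossing at the $K$ levels. They have $d=0$ and $d=-\eta/2$, respectively. Let $\mathcal P_n$ consist of both models, for all $\nu$.

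Since $E(W^2-1)=E\{W(W^2-1)\}=0$, the two models have the same distribution of $(B,Y)$ and the same function $E(W\mid B,Y)$. Give $\nu$ the uniform prior, condition on the observations of $(B,Y)$, and apply Lemma 4 with $r=1$. Its conditions hold because $W$ is bounded. The two mean vectors coincide, so the two distributions of the data are within $o(1)$ in total variation. The two-point testing bound completes the proof. ∎

## References

Belloni, A. and Chernozhukov, V. (2011), ℓ1-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics* **39**, 82–130.

Bondell, H., Reich, B. and Wang, H. (2010), Noncrossing quantile regression curve estimation. *Biometrika* **97**, 825–838.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. (2016), Testing for high-dimensional geometry in random graphs. *Random Structures and Algorithms* **49**, 503–532.

Diakonikolas, I., Kane, D. and Stewart, A. (2017), Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*, 73–84.

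Dicker, L. (2014), Variance estimation in high-dimensional linear models. *Biometrika* **101**, 269–284.

El Karoui, N. and Purdom, E. (2018), Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research* **19**(5), 1–66.

Hausman, J., Liu, H., Luo, Y. and Palmer, C. (2021), Errors in the dependent variable of quantile regression models. *Econometrica* **89**, 849–873.

Jacobson, T., Ham, D. and Sherwood, B. (2026), Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Jiang, L., Bondell, H. and Wang, H. (2014), Interquantile shrinkage and variable selection in quantile regression. *Computational Statistics and Data Analysis* **69**, 208–219.

Jiang, L., Wang, H. and Bondell, H. (2013), Interquantile shrinkage in regression models. *Journal of Computational and Graphical Statistics* **22**, 970–986.

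Jiang, T. and Li, D. (2015), Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability* **28**, 804–847.

Koenker, R. and Bassett, G. (1978), Regression quantiles. *Econometrica* **46**, 33–50.

Kong, W. and Valiant, G. (2018), Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* **31**.

Kotlarski, I. (1967), On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* **20**, 69–76.

Ransford, T. (1995), *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press.

Rio, E. (2009), Upper bounds for minimal distances in the central limit theorem. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **45**, 802–817.

Schennach, S. (2004), Estimation of nonlinear models with measurement error. *Econometrica* **72**, 33–75.

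Szendrei, T., Bhattacharjee, A. and Schaffer, M. (2024), Fused LASSO as non-crossing quantile regression. arXiv:2403.14036.

van der Vaart, A. and Wellner, J. (1996), *Weak Convergence and Empirical Processes*. New York: Springer.

Vershynin, R. (2012), Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge: Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018), Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

Wu, H., Wallin, J. and Ionita-Laza, I. (2026), Scalable ultra-high-dimensional quantile regression with genomic applications. arXiv:2601.02826.

Zheng, Q., Peng, L. and He, X. (2015), Globally adaptive quantile regression with ultra-high dimensional data. *Annals of Statistics* **43**, 2225–2258.

Zou, H. and Yuan, M. (2008), Composite quantile regression and the oracle model selection theory. *Annals of Statistics* **36**, 1108–1126.
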